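# THE LIMITS OF ORACLE INEQUALITIES FOR REGRESSION ON A RANDOM DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model selection among subspaces of a finite-dimensional space, with a random design and Gaussian errors of known variance. Let $G$ be the empirical Gram operator of this space. Baraud's oracle inequality rests on a bound for $\|G^{-1}\|$. We show that penalized least-squares needs such a bound: when the median of $\|G^{-1}\|$ is much larger than $\|\mathbb E[G^{-1}]\|$, there is a collection on which every penalty depending only on the design loses a factor proportional to their ratio. Other estimators do not need it. For every design distribution and every finite collection, we prove the existence of an estimator satisfying, on the ambient space, an oracle inequality governed by $\|\mathbb E[G^{-1}]\|$ alone. This constant is of optimal order for piecewise polynomials of fixed degree. We give two examples in which the ambient dimension is proportional to $n$, oracle inequalities hold on all of $\mathbb L^2$ without a remainder, and penalized least-squares can lose a power of $n$.

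**Mathematics Subject Classification.** 62G08, 62C20.

*Keywords and phrases:* Model selection, random design, oracle inequalities, lower bounds, mutual information.

## Introduction

Let $\nu$ be a known measure on a set $\mathcal A$. We wish to estimate $s\in\mathbb L^2(\mathcal A,\nu)$ from the design $X=(X_1,\dots,X_n)$ and the responses

$$Y_i=s(X_i)+\xi_i,\qquad i=1,\dots,n. \tag{1}$$

The $\xi_i$'s are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $X$, and $\sigma>0$ is known. We are given finitely many nonzero subspaces $S_m$, of dimensions $D_m$, of an $N$-dimensional space $\mathcal S_n\subset \mathbb L^2(\mathcal A,\nu)$. We are also given weights $\Delta_m$ with $\sum_m e^{-\Delta_m}\le1$. Writing $d$ for the distance associated with $\|\ \|_\nu$, we ask when some estimator satisfies

$$\mathbb E\|s-\hat s\|_\nu^2\le C\inf_m\Big[d^2(s,S_m)+\sigma^2\,\frac{D_m+\Delta_m}{n}\Big] \tag{2}$$

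with no bound on the size of $s$.

Baraud [1] obtained (2), up to a small remainder, for a truncated penalized least-squares estimator. His design points are independent, with an average distribution comparable to $\nu$. The dimension $N$ must be at most of order $n/\ln^3 n$ or $(n/\ln^3n)^{1/2}$, according to the structure of $\mathcal S_n$. These restrictions serve to control

$$\rho_n=\sup_{t\in\mathcal S_n\setminus\{0\}}\frac{\|t\|_\nu^2}{\|t\|_n^2}=\|G^{-1}\|,$$

where $\|t\|_n^2=n^{-1}\sum_it^2(X_i)$ and $G$ is the symmetric operator on $\mathcal S_n$ such that $\langle t,Gt\rangle_\nu=\|t\|_n^2$.

The same quantity is central in later work. For a single model and an i.i.d. design, Cohen, Davenport and Leviatan [6] use matrix concentration to control it up to dimensions of order $n/\ln n$. Comte and Genon-Catalot [7] discard the models whose inverse Gram matrix is too large. Small-ball conditions give another way of controlling it, but Saumard [13] showed that their constants degenerate for standard functional bases. One may also condition on the design and use model selection with correlated noise, as in Caron, Dedecker and Michel [5]. The penalty then involves the spectral radius of the covariance, which is again $\sigma^2\rho_n/n$. Birgé [2] avoids the difficulty by using the Hellinger loss or a boundedness assumption.

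For a single model, $\rho_n$ is not the relevant quantity. Mourtada [12] showed that the minimax risk on $\mathcal S_n$ is $\sigma^2\operatorname{tr}\mathbb E[G^{-1}]/n$. This is at most $v_n\sigma^2N/n$, where

$$v_n=\big\|\mathbb E[G^{-1}]\big\|.$$

The difference between $v_n$ and $\rho_n$ can be considerable. A typical design may observe some direction very poorly, although each fixed direction is well observed on average. Since a rich collection contains models close to the poorly observed direction, one might expect model selection to be governed by $\rho_n$.

We prove that this is so for penalized least-squares (Theorem 1.1), but that $v_n$ suffices for a suitable estimator (Theorem 1.2). The second result requires no independence between the design points, no relation between the $\mathbb L^\infty$ and $\mathbb L^2$ norms, and no structure on the collection. For models spanned by subsets of one orthonormal basis, a bound of this type follows from coordinatewise thresholding, as in Johnstone and Silverman [10]. We know of no earlier one for general collections. Our estimator is obtained by a minimax argument, and we do not provide an algorithm for it.

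The main tool is an inequality that compares Bayes risks under unequal noise levels with Bayes risks under white noise (Lemma 5.1). It is based on the formula of Guo, Shamai and Verdú [9] for the derivative of mutual information. Integrating this formula along paths of noise levels is a known technique, see Bustin *et al.* [4]. Our use of entropy to bound integrated posterior covariances is close to that of Eldan [8].

Section 1 states the general results. Sections 2 and 3 apply them to piecewise polynomials and to trigonometric polynomials. The two main theorems are proved in Sections 4 and 5. Unless stated otherwise, $c$ and $C$ are positive numerical constants whose values may change.

## 1. Presentation of the results

### 1.1. Assumptions and notations

Our only standing assumption on the design is the following.

**(H)** The average $\mu$ of the distributions of the $X_i$'s satisfies $\mu\le h_1\nu$ for some finite $h_1$.

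For operators, $\|\ \|$ is the operator norm and $\preceq$ is the order of quadratic forms. Functions of symmetric operators are defined by spectral calculus. We set $v_n=+\infty$ if $G$ is singular with positive probability or if $G^{-1}$ is not integrable.

A *penalized least-squares estimator* is $\tilde s=\hat s_{\hat m}$, where $\hat s_m$ is the least-squares estimator on $S_m$ and $\hat m$ minimizes

$$\frac1n\sum_{i=1}^n(Y_i-\hat s_m(X_i))^2+\operatorname{pen}(m).$$

The penalty is finite and nonnegative. It may depend in any way on $\sigma$, on the design and on the distribution of the design.

### 1.2. A lower bound for penalized least-squares

**Theorem 1.1.** *Assume that $v_n<+\infty$ and that $\mathbb P(\rho_n\ge\rho)\ge1/2$ for some $\rho\ge500^2v_n$. Let $\psi\in\mathcal S_n$ with $\|\psi\|_\nu=1$. There is a collection of at most $(1+8\sqrt{h_1N\rho})^N$ lines of $\mathcal S_n$ with the following property. Take any penalty, and any $P$ such that $\mathbb P(\max_m\operatorname{pen}(m)>P)\le1/16$. If $s=a\psi$ with*

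$$a\ge100\sqrt{v_n(\sigma^2N/n+P)},$$

*then, with probability at least $1/4$,*

$$\|s-\tilde s\|_\nu\ge\frac a{500}\sqrt{\frac\rho{v_n}}\qquad\text{and}\qquad\|\tilde s\|_\nu\le a\sqrt{\frac\rho{v_n}}. \tag{3}$$

For large $a$, the infimum in (2) is at most $2a^2$, whatever the weights. Hence $\tilde s$ can satisfy (2) only with $C\ge c\rho/v_n$.

The second part of (3) shows that the truncation used in [1] does not help. Suppose that $\sigma$ is fixed, that $h_1$ and $v_n$ are bounded, and that $\rho\le n$. With the Gaussian penalty of [1] and equal weights, one may take $a^2$ of order $\sigma^2\ln n$. For large $n$, the truncation at level $2\ex(\ln^2n)$ is then inactive on the event (3), and the remainder term of [1] is negligible compared with $a^2$.

### 1.3. The main theorem

Let $\mathcal T$ be a subspace of $\mathcal S_n$ containing all the models. A *linear pilot* is a linear map $T$ from $\mathbb R^n$ to $\mathcal T$ which depends measurably on $X$ and is almost surely onto. We write $Ts$ for the image of $(s(X_i))_{i\le n}$. Given $X$, the vector $TY$ is Gaussian, with mean $Ts$ and covariance $\sigma^2W/n$, where $W=nTT^*$. We set

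$$v(T)=\|\mathbb E[W]\|,\qquad \bar v(T)=\int_0^\infty\big\|\mathbb E[\mathbf 1_{[\lambda,\infty[}(W)]\big\|\,d\lambda .$$

Since $\mathbf 1_{[\lambda,\infty[}(W)\preceq\lambda^{-p}W^p$, we have for all $p>1$

$$v(T)\le\bar v(T)\le\frac p{p-1}\|\mathbb E[W^p]\|^{1/p}. \tag{4}$$

**Theorem 1.2.** *Consider any finite collection of models, any weights with $\sum_me^{-\Delta_m}\le1$, and any linear pilot $T$.*

*(i) There is an estimator $\hat s$, which may depend on the distribution of the design, such that for all $s\in\mathbb L^2(\mathcal A,\nu)$, all $m$ and all $u\in S_m$,*

$$\mathbb E\|Ts-\hat s\|_\nu^2\le5\,\mathbb E\|Ts-u\|_\nu^2+v(T)\,\frac{\sigma^2}n\,(9D_m+22\Delta_m). \tag{5}$$

*(ii) There is an estimator which uses only $TY$, $W$, $\sigma^2/n$ and the weighted collection, and which satisfies, for every distribution of the design, the same inequality with last term $C\bar v(T)\sigma^2(D_m+\Delta_m)/n$.*

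If $v_n<+\infty$, we may take for $T$ the least-squares map onto $\mathcal S_n$. Then $W=G^{-1}$, and for all $s\in\mathcal S_n$,

$$\mathbb E\|s-\hat s\|_\nu^2\le\inf_m\Big[5d^2(s,S_m)+V\sigma^2\,\frac{D_m+\Delta_m}n\Big] \tag{6}$$

with $V=22v_n$.

For functions outside $\mathcal S_n$, it is enough to control the pilot in the absence of noise. Suppose that

$$\mathbb E\|s-Ts\|_\nu^2\le b\,d^2(s,\mathcal S_n)\qquad\text{for all }s\in\mathbb L^2(\mathcal A,\nu). \tag{7}$$

Then (5) and the triangle inequality give (2) on the whole of $\mathbb L^2(\mathcal A,\nu)$, with a constant depending only on $b$ and $v(T)$.

### 1.4. Lower bounds for arbitrary estimators

Let $V_n$ be the infimum of the numbers $V$ such that, for every weighted collection, some estimator satisfies (6) for all $s\in\mathcal S_n$.

For a subspace $S$ of $\mathcal S_n$, let $G_S$ be its Gram operator. We recall a classical Bayesian argument (see [12], Th. 1). Under the prior $\mathcal N(0,\tau I)$ on $S$, the posterior covariance is $(\tau^{-1}I+nG_S/\sigma^2)^{-1}$. Letting $\tau$ increase to infinity shows that every estimator has maximal risk on $S$ at least $\sigma^2\mathbb E[\operatorname{tr}G_S^{-1}]/n$. Therefore

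$$\sup_{S\neq\{0\}}\frac{\mathbb E[\operatorname{tr}G_S^{-1}]}{\dim S}\le V_n\le22v_n. \tag{8}$$

Inequality (5) also covers the estimation of a component of $s$, by taking for $T$ the least-squares map followed by the projection onto $\mathcal T$. In that form it is sharp within a factor $9$ for every design with $v_n<+\infty$. Indeed, let $\mathcal T$ be spanned by a leading eigenvector of $\mathbb E[G^{-1}]$, and let it be the only model. The same priors, taken on $\mathcal S_n$, bound the maximal risk for this component from below by $v_n\sigma^2/n$.

For the estimation of $s$ itself, we do not claim that the two ends of (8) are always comparable. We now compare them for the two usual families of spaces.

## 2. Piecewise polynomials

In this section, $\nu$ is the Lebesgue measure on $[0,1]$.

### 2.1. The optimal constant

**Theorem 2.1.** *Let $\mathcal S_n$ be the space of piecewise polynomials of degree less than $r$ on a finite partition into intervals. For every design satisfying* (H),

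$$v_n/r\le V_n\le22v_n.$$

*Proof.* The operator $G$ is block diagonal, with one block $G_j$ of size $r$ for each interval. Hence $v_n\le\max_j\mathbb E[\operatorname{tr}G_j^{-1}]$, and we apply (8) to the polynomials supported on one interval. □

For an i.i.d. design and at least two intervals, some interval is empty with positive probability. Then $V_n=+\infty$, so a remainder term as in [1] is unavoidable. The framework of [1] also allows design points with different distributions, and for these the remainder may disappear.

### 2.2. A stratified design

**Theorem 2.2.** *Divide $[0,1]$ into $L$ equal intervals and draw, independently, $k\ge4$ uniform points in each. Thus $n=kL$ and $\mu=\nu$. Let $\mathcal S_n$ be the space of piecewise affine functions, so that $N=2n/k$.*

*For every weighted collection, some estimator satisfies (2) on $\mathbb L^2([0,1])$ with a numerical constant. On the other hand, $v_n\le C$ and*

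$$\mathbb P\big(\rho_n\ge L^{2/(k-1)}/3\big)\ge1/2 .$$

For $k=4$, Theorem 1.1 therefore gives a collection on which every penalized least-squares estimator loses a factor at least $cn^{2/3}$ for large $n$. The loss is unbounded as soon as $N\ln n/n\to\infty$. For this method, the restriction $N\lesssim n/\ln^3n$ of [1] thus cannot be relaxed beyond the order $n/\ln n$.

*Proof.* Rescale the $j$-th interval to $[0,1]$, and let $z_j$ and $R_j$ be the empirical variance and the range of its $k$ points. In the basis $(1,\sqrt{12}(x-1/2))$, the block $G_j$ has determinant $12z_j$, and its largest eigenvalue lies in $[1,4]$. Hence

$$\frac1{12z_j}\le\|G_j^{-1}\|\le\frac1{3z_j}.$$

If $k=4$, then $z_j\ge R_j^2/8$. Given any one of the points, $R_j\le\varepsilon$ has probability at most $(2\varepsilon)^3$. It follows that

$$\mathbb E\big[\|G_j^{-1}\|^{5/4}\mid X_i\big]\le C\qquad\text{for all }i,j. \tag{9}$$

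For general $k$, form $\lfloor k/4\rfloor$ disjoint groups of four points. The variance $z_j$ is at least half the average of their variances, so (9) persists by convexity.

Let $T$ be the least-squares map. By (4) and (9), $v_n\le\bar v(T)\le C$. For every $f$,

$$\|Tf\|_\nu^2\le\frac1n\sum_{i=1}^n\|G_{j(i)}^{-1}\|f^2(X_i),$$

where $j(i)$ is the interval containing $X_i$. Thus $\mathbb E\|Tf\|_\nu^2\le C\|f\|_\nu^2$. Since $T$ reproduces $\mathcal S_n$, this gives (7), and either part of Theorem 1.2 applies.

Finally, $\mathbb P(R_j\le\varepsilon)\ge\varepsilon^{k-1}$ and $z_j\le R_j^2/4$. For $\varepsilon=L^{-1/(k-1)}$, some $R_j$ is at most $\varepsilon$ with probability at least $1-1/e$. □

## 3. Trigonometric polynomials

In this section, the $X_i$'s are i.i.d. with the uniform distribution $\nu$ on a torus.

### 3.1. Arbitrary frequencies

Let $\mathcal S_n$ be invariant under translations. Denote by $\sigma^2\kappa_l$ the risk on $\mathcal S_n$ of the least-squares estimator based on $l$ observations, with $\kappa_l=+\infty$ if this estimator is not almost surely unique.

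**Theorem 3.1.** *For $1\le l<n$,*

$$\frac nN\,\kappa_n\le V_n\le\frac{22\,n}{n-l}\,(1+\kappa_l).$$

Thus, up to an arbitrarily small fixed proportion of the sample, (6) is attainable for all collections with a bounded $V$ exactly when least-squares on the ambient space has risk $O(\sigma^2)$.

*Proof.* The lower bound is (8) with $S=\mathcal S_n$. For the upper bound, assume $\kappa_l<+\infty$. Let $s,\psi\in\mathcal S_n$ with $\|\psi\|_\nu=1$, and let $\bar s$ be the least-squares estimator on the first $l$ observations. The usual one-step correction

$$\langle\psi,\bar s\rangle_\nu+\frac1{n-l}\sum_{i>l}\psi(X_i)\big(Y_i-\bar s(X_i)\big)$$

is linear in $Y$. It is unbiased for $\langle\psi,s\rangle_\nu$ given $X$, and also given the first $l$ observations.

By invariance, $\mathbb E(s-\bar s)^2(x)=\sigma^2\kappa_l$ for all $x$. The mean squared error is therefore at most $\sigma^2(1+\kappa_l)/(n-l)$. By the Gauss–Markov theorem it is at least $\sigma^2\langle\psi,\mathbb E[G^{-1}]\psi\rangle_\nu/n$. This bounds $v_n$, and (8) concludes. □

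### 3.2. Consecutive frequencies on the circle

We work on $\mathbb R/\mathbb Z$ and write $|x|$ for the distance to $0$.

**Theorem 3.2.** *Let $\mathcal S_n$ be the space of trigonometric polynomials of degree at most $r$, with $N=2r+1\le n/12800$. For every weighted collection, some estimator satisfies (2) on $\mathbb L^2(\nu)$ with a numerical constant. On the other hand, $v_n\le C$ and*

$$\mathbb P\big(\rho_n\ge c\,n^{N/(6n)}\big)\longrightarrow1\qquad\text{as }n\to\infty.$$

For these spaces, [1] requires $N\lesssim(n/\ln^3n)^{1/2}$. By Theorem 1.1, penalized least-squares cannot handle all collections beyond the order $n/\ln n$, and it can lose a power of $n$ when $N$ is proportional to $n$. For general estimators the limit is of order $n$, since $G$ is singular when $N>n$. We have not tried to optimize the constant $12800$.

*Proof.* Let $q=\lfloor n/12800\rfloor$ and $\omega(x)=(1+q|x|)^{-2}$, and define

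$$K(x)=\sup_{t\in\mathcal S_n\setminus\{0\}}\frac{t^2(x)}{\sum_i\omega(X_i-x)t^2(X_i)}.$$

The distribution of $K(x)$ does not depend on $x$.

**Claim 1:** $\mathbb E[K^2(0)]\le C$.

We combine Bernstein's inequality with local interpolation, in the spirit of Kovrijkine [11]. For $0\le j<q$, consider the trigonometric polynomials $t$ of degree at most $2q$ whose modulus is maximal at a point within $1/q$ of $j/q$. Let $\Lambda_j$ be the smallest number such that all of them satisfy

$$\|t\|_\infty\le\Lambda_j\max_i\frac{|t(X_i)|}{1+q|X_i-j/q|}.$$

Fix an integer $l\ge1$. Let $I$ be the interval centred at $j/q$ of length $|I|=\min(1,2l/q)$, and let $p=40q|I|\le80l$. By Bernstein's inequality, algebraic interpolation of $t$ at $p$ distinct points $x_a$ of $I$ has, on $I$, an error at most

$$\frac{(4\pi q|I|)^p}{p!}\|t\|_\infty\le\frac12\|t\|_\infty.$$

Measuring distances within $I$, we obtain

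$$\|t\|_\infty\le2\mathcal L\max_a|t(x_a)|,\qquad\mathcal L=\sum_a\prod_{b\ne a}\frac{|I|}{|x_a-x_b|}.$$

For independent uniform points of $I$, $\mathbb E\sqrt{\mathcal L}\le p3^{p-1}\le e^{160l}$. Hence $\mathbb P(\mathcal L>e^{640l})\le e^{-160l}$.

The probability that $I$ contains fewer than $20p$ design points is zero if $|I|=1$. Otherwise it is at most $e^{-n|I|/8}\le e^{-3200l}$. Using the best of $20$ disjoint groups of $p$ points, we get

$$\mathbb P\big(\Lambda_j>2(1+l)e^{640l}\big)\le2e^{-3200l},$$

so that $\mathbb E[\Lambda_j^4]\le C$.

Let $F_q(x)=[\sin(\pi qx)/(q\sin\pi x)]^2$. It has degree $q-1$, equals $1$ at $0$, and is bounded by $3\omega$. Applying the definition of the $\Lambda_j$'s to $tF_q$, for $t\in\mathcal S_n$, gives

$$|t(0)|\le3\max_j\frac{\Lambda_j}{1+q|j/q|}\ \max_i\frac{|t(X_i)|}{1+q|X_i|}.$$

Thus $K^2(0)\le81\sum_j\Lambda_j^4(1+q|j/q|)^{-4}$, which proves the claim.

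**Claim 2:** Some linear pilot satisfies $v(T)\le C$ and (7) with $b\le C$.

Let $(w_i(x))$ minimize $\sum_iw_i^2/\omega(X_i-x)$ under the constraints $\sum_iw_it(X_i)=t(x)$ for all $t\in\mathcal S_n$. By duality, the minimum is $K(x)$. Let $Ty$ be the projection of $\sum_iy_iw_i$ onto $\mathcal S_n$. This map reproduces $\mathcal S_n$. For $\psi\in\mathcal S_n$, the Cauchy–Schwarz inequality gives

$$\langle\psi,W\psi\rangle_\nu=n\sum_i\langle\psi,w_i\rangle_\nu^2\le n\int\omega\,d\nu\int\psi^2K\,d\nu .$$

Since $\int\omega\,d\nu\le2/q$, we get $v(T)\le C$. By the Gauss–Markov theorem, $v_n\le v(T)$. In the same way,

$$\|Tf\|_\nu^2\le\sum_iQ_if^2(X_i),\qquad Q_i=\int K(x)\omega(X_i-x)\,d\nu(x).$$

The variable $Q_i$ is unchanged by a common translation of the design, so it is independent of $X_i$. Moreover $\sum_i\mathbb E[Q_i]=\mathbb E[K(0)\sum_i\omega(X_i)]\le C$, by Claim 1 and the Cauchy–Schwarz inequality. This gives (7).

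It remains to bound $\rho_n$ from below. Put $g=\ln n/(4n)$ and $l=\lfloor rg\rfloor$. Since $\rho_n\ge1$, we may assume $l\ge1$. With probability tending to one, some arc of length $2g$ is empty and every arc of length $g$ contains at most $C\ln n$ points.

Place the origin at the centre of the empty arc, and let $t=F_{\lceil1/g\rceil}^{\,l}\in\mathcal S_n$. We have $1=t^2(0)\le N\|t\|_\nu^2$ and $|t(x)|\le(2|x|/g)^{-2l}$. Hence

$$\|t\|_n^2\le Cg\sum_{j\ge1}(2j)^{-4l}\le Cg\,16^{-l}.$$

As $Ng\le3(l+1)$, we conclude that $\rho_n\ge c\,8^l\ge c\,n^{N/(6n)}$. □

## 4. Proofs of Theorems 1.1 and 1.2

We omit the subscript $\nu$ from now on.

### 4.1. Proof of Theorem 1.1

Write $v=v_n$ and set

$$\lambda=\frac1{64}\sqrt{\frac\rho v}\ge7,\qquad\eta=\frac1{256\sqrt{h_1vN}}.$$

Let $\mathcal M$ be a maximal $\eta$-separated subset of

$$\mathcal W=\{w\in\mathcal S_n:\ \|w\|=\lambda,\ |\langle w,\psi\rangle|\le1/16\}.$$

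Its cardinality is at most $(1+2\lambda/\eta)^N$, as required. The models are the lines $S_m=\mathbb R(\psi+m)$ for $m\in\mathcal M$.

Let $\bar s$ be the least-squares estimator on $\mathcal S_n$. By Markov's inequality, the following hold together with probability at least $1/4$:

$$\rho_n\ge\rho,\quad\langle\psi,G^{-1}\psi\rangle\le16v,\quad\operatorname{tr}G\le16h_1N,\quad\|\bar s-s\|_n^2\le\frac{16\sigma^2N}n,\quad\max_m\operatorname{pen}(m)\le P.$$

We work on this event. The second inequality gives

$$|\langle t,\psi\rangle|\le4\sqrt v\,\|t\|_n\qquad\text{for all }t\in\mathcal S_n. \tag{10}$$

The first provides $w$ with $\|w\|=\lambda$ and $\|w\|_n\le1/(64\sqrt v)$. By (10), $w\in\mathcal W$. By the third, a point $m_0\in\mathcal M$ within $\eta$ of $w$ satisfies $\|m_0\|_n\le1/(32\sqrt v)$.

On $\mathcal S_n$, the least-squares criterion equals $\|\bar s-t\|_n^2$ up to an additive constant. Comparing $\tilde s$ with $a(\psi+m_0)$, we find

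$$\|\tilde s-s\|_n\le2\|\bar s-s\|_n+a\|m_0\|_n+\sqrt P\le\Big(\frac{\sqrt{65}}{100}+\frac1{32}\Big)\frac a{\sqrt v}\le\frac a{8\sqrt v}.$$

By (10), $|\langle\tilde s,\psi\rangle-a|\le a/2$. Write $\tilde s=\alpha(\psi+\hat m)$. Since $|\langle\hat m,\psi\rangle|\le1/16$, we have $a/3\le\alpha\le2a$. Consequently

$$\|\tilde s-s\|\ge\frac{a(\lambda-1)}3-a\ge\frac{a\lambda}7,\qquad\|\tilde s\|\le2a(\lambda+1).$$

Both parts of (3) follow. □

### 4.2. Three propositions

The proof of Theorem 1.2 uses three propositions, which are established in Section 5. In the first two, $\theta$, $U$ and $M$ take finitely many values, and $\theta$ and $U$ lie in $\mathcal T$. The vector $\zeta$ is standard Gaussian on $\mathcal T$ and independent of them. We denote by $\Sigma_t$ the covariance of $U-\mathbb E[U\mid U+t^{-1/2}\zeta]$, and we set

$$\phi(x)=\mathbf 1\{1/e\le x\le1\}+x^{-1}\mathbf 1\{x>1\}.$$

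**Proposition 4.1.** *For every positive definite $\Gamma$ and every joint distribution of $(\theta,U)$,*

$$\mathbb E\big\|\theta-\mathbb E[\theta\mid\theta+\Gamma^{1/2}\zeta]\big\|^2\le5\,\mathbb E\|\theta-U\|^2+2\int_0^\infty\operatorname{tr}\big[\phi(t\Gamma)\Sigma_{t/2}\big]\frac{dt}t .$$

**Proposition 4.2.** *Assume that $U\in S_M$. There is an operator $B\succeq0$, depending only on the distribution of $(M,U)$, such that $\operatorname{tr}B\le\mathbb E[9D_M+22\Delta_M]$ and, for every positive definite $\Gamma$,*

$$2\int_0^\infty\operatorname{tr}\big[\phi(t\Gamma)\Sigma_{t/2}\big]\frac{dt}t\le\operatorname{tr}(\Gamma B).$$

The third is a standard form of the minimax theorem.

**Proposition 4.3.** *Let $(\mathbb P_j)_{j\in\mathcal J}$ be probabilities, all dominated by one of them, $\mathbb P_0$. Let $g_j\in\mathbb L^2(\mathbb P_j;\mathcal T)$ and $r_j<+\infty$. Assume that for each finitely supported probability $(p_j)$ on $\mathcal J$, some measurable $F$ satisfies*

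$$\sum_jp_j\mathbb E_j\|F-g_j\|^2\le\sum_jp_jr_j.$$

*Then some $F$ satisfies $\mathbb E_j\|F-g_j\|^2\le r_j$ for all $j$.*

### 4.3. Proof of Theorem 1.2(i)

Assume $v(T)<+\infty$ and put $\Gamma=\sigma^2W/n$. We apply Proposition 4.3 to the triples $j=(s,m,u)$ with $u\in S_m$ and $\mathbb E\|Ts\|^2<+\infty$. For the other functions $s$, (5) is trivial.

We take for $\mathbb P_j$ the distribution of $(X,TY)$, for $g_j$ the function $Ts$ of $X$, and for $r_j$ the right-hand side of (5). Since $\Gamma$ is almost surely invertible, the $\mathbb P_j$'s are equivalent.

Draw $(s,M,U)$ from a finitely supported prior, independently of $X$ and of the errors. Condition on $X$ and apply Propositions 4.1 and 4.2 with $\theta=Ts$. The conditional risk of the posterior mean is at most

$$5\,\mathbb E\big[\|Ts-U\|^2\mid X\big]+\operatorname{tr}(\Gamma B).$$

The essential point is that $B$ does not depend on $X$. Therefore

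$$\mathbb E[\operatorname{tr}(\Gamma B)]=\operatorname{tr}(\mathbb E[\Gamma]B)\le v(T)\frac{\sigma^2}n\,\mathbb E[9D_M+22\Delta_M].$$

The assumption of Proposition 4.3 holds, and (5) follows. □

### 4.4. Proof of Theorem 1.2(ii)

We use Theorem 2 of Birgé and Massart [3], with weights $L_m=\Delta_m/D_m$. From the observation $u+t^{-1/2}\zeta$, it provides an estimator whose risk is at most $C_0(D_m+\Delta_m)/t$ whenever $u\in S_m$, with $C_0$ numerical. Let $\Sigma^u_t$ be the second moment operator of its error.

For any prior on $U$, the optimality of the posterior mean gives $\Sigma_t\preceq\mathbb E[\Sigma_t^U]$. For each fixed positive definite $\Gamma$, Propositions 4.1 and 4.3 thus yield a function $F_\Gamma$ such that, for all $\theta\in\mathcal T$, all $m$ and all $u\in S_m$,

$$\mathbb E\|F_\Gamma(\theta+\Gamma^{1/2}\zeta)-\theta\|^2\le5\|\theta-u\|^2+2\int_0^\infty\operatorname{tr}\big[\phi(t\Gamma)\Sigma^u_{t/2}\big]\frac{dt}t. \tag{11}$$

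To obtain a measurable estimator, we use only countably many of these functions. Choose a continuous $\chi$ with $\mathbf 1_{[1/e,\infty[}\le\chi\le\mathbf 1_{[1/3,\infty[}$, so that $\phi\le\chi$. Enumerate the symmetric operators having rational entries in a fixed orthonormal basis. Given $\Gamma=\sigma^2W/n$, let $\Gamma'$ be the first one such that $\Gamma'\succeq\Gamma$ and

$$\int_0^\infty\|\chi(t\Gamma')-\chi(t\Gamma)\|\frac{dt}{t^2}\le\lambda_{\min}(\Gamma).$$

It exists by dominated convergence.

Add to $TY$ an auxiliary Gaussian vector of covariance $\Gamma'-\Gamma$, apply $F_{\Gamma'}$, and average over the auxiliary vector. By Jensen's inequality and (11), the resulting estimator satisfies

$$\mathbb E\|Ts-\hat s\|^2\le5\,\mathbb E\|Ts-u\|^2+4C_0(D_m+\Delta_m)\int_0^\infty\|\mathbb E[\chi(t\Gamma')]\|\frac{dt}{t^2}.$$

The last integral is at most $3\bar v(T)\sigma^2/n+\mathbb E[\lambda_{\min}(\Gamma)]\le4\bar v(T)\sigma^2/n$. □

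## 5. Proofs of the Propositions

### 5.1. Proof of Proposition 4.1

Let $\vartheta$ be a random vector of $\mathbb R^p$ with finitely many values. For $a\in[0,\infty[^p$, consider the observation $Z(a)=(\sqrt{a_k}\,\vartheta_k+\zeta_k)_{k\le p}$, with independent standard Gaussian noise. Set

$$\varepsilon_k(a)=\mathbb E\big(\vartheta_k-\mathbb E[\vartheta_k\mid Z(a)]\big)^2,\qquad J(a)=2I(\vartheta;Z(a)),$$

where $I$ is the mutual information. The functions $\varepsilon_k$ are continuous, and nonincreasing in each coordinate.

Theorem 1 of [9] states that, in a scalar Gaussian channel, the derivative of the mutual information with respect to the signal-to-noise ratio is half the minimum mean squared error. Applied conditionally on the other coordinates of $Z(a)$, it gives

$$\frac{\partial J}{\partial a_k}(a)=\varepsilon_k(a). \tag{12}$$

Let $\eta_k(t)=\varepsilon_k(t,\dots,t)$. The next lemma says that, in total and up to constants, each coordinate can be estimated as if all the others were observed at its own noise level.

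**Lemma 5.1.** *For all $a\in[0,\infty[^p$,*

$$\sum_{k:\,a_k>0}\varepsilon_k(a)\le\sum_{k:\,a_k=0}\operatorname{Var}(\vartheta_k)+\sum_{k:\,a_k>0}\int_0^\infty\eta_k(t)\,\phi(t/a_k)\,\frac{dt}t .$$

*Proof.* Let $a\wedge t$ be the vector with coordinates $\min(a_k,t)$, and define

$$\delta(t)=J(t,\dots,t)-J(a\wedge t),\qquad f(t)=\sum_{k:\,a_k>t}\big[\varepsilon_k(a\wedge t)-\eta_k(t)\big].$$

Each term of $f$ is nonnegative. By (12), $\delta$ is Lipschitz, $\delta(0)=0$, and outside finitely many points

$$\delta'(t)=\sum_{k:\,a_k<t}\eta_k(t)-f(t). \tag{13}$$

Now integrate (12) along the segment from $a\wedge t$ to $(t,\dots,t)$. On this segment $\varepsilon_k\ge\eta_k(t)$, so

$$\delta(t)\ge\sum_{k:\,a_k<t}(t-a_k)\,\eta_k(t)\ge0. \tag{14}$$

Combining (13) and (14),

$$\frac{d}{dt}\Big(\frac{\delta(t)}t\Big)\le\sum_{k:\,0<a_k<t}\frac{a_k\eta_k(t)}{t^2}-\frac{f(t)}t .$$

By (13), $\limsup_{t\to0}\delta(t)/t\le\sum_{a_k=0}\operatorname{Var}(\vartheta_k)$. Since $\delta\ge0$, integration yields

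$$\int_0^\infty f(t)\frac{dt}t\le\sum_{a_k=0}\operatorname{Var}(\vartheta_k)+\sum_{a_k>0}\int_{a_k}^\infty\frac{a_k\eta_k(t)}{t^2}\,dt .$$

On the left-hand side, we keep the $k$-th term of $f$ only for $t\in[a_k/e,a_k[$, and we use $\varepsilon_k(a\wedge t)\ge\varepsilon_k(a)$. This gives

$$\int_0^\infty f(t)\frac{dt}t\ge\sum_{a_k>0}\Big[\varepsilon_k(a)-\int_{a_k/e}^{a_k}\eta_k(t)\frac{dt}t\Big],$$

and the lemma follows. □

To prove the proposition, take coordinates in an orthonormal eigenbasis of $\Gamma$, with eigenvalues $\gamma_1,\dots,\gamma_q$. We apply the lemma to

$$\vartheta=(\theta,\ \theta-U)\in\mathbb R^{2q},\qquad a=(\gamma_1^{-1},\dots,\gamma_q^{-1},0,\dots,0).$$

Its left-hand side is the Bayes risk that we want to bound. The sum of variances is at most $\mathbb E\|\theta-U\|^2$.

Subtracting the two halves of $Z(t,\dots,t)$ and dividing by $\sqrt t$ gives an observation of $U$ in white noise of variance $2/t$. We may estimate $\theta$ by the corresponding posterior mean of $U$. Hence, for $k\le q$,

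$$\eta_k(t)\le2\,\mathbb E(\theta_k-U_k)^2+2(\Sigma_{t/2})_{kk}.$$

Since $\int_0^\infty\phi(x)\,dx/x=2$, the proposition follows. □

### 5.2. Proof of Proposition 4.2

Let $Z_t=U+t^{-1/2}\zeta$, and let $\Pi_m$ be the orthogonal projector onto $S_m$. We have $\Sigma_t=\Sigma'_t+R_t$, where $\Sigma'_t$ and $R_t$ are the covariances of

$$U-\mathbb E[U\mid Z_t,M]\qquad\text{and}\qquad\mathbb E[U\mid Z_t,M]-\mathbb E[U\mid Z_t].$$

Comparison with the estimator $\Pi_MZ_t$ gives $\Sigma_t'\preceq t^{-1}\mathbb E[\Pi_M]$.

Next, apply (12) with and without conditioning on $M$. For every $\tau>0$,

$$\int_0^\tau\operatorname{tr}R_t\,dt=2I(U;Z_\tau)-2I(U;Z_\tau\mid M)=2I(M;Z_\tau).$$

The information $I(M;Z_\tau)$ is at most the entropy of $M$. This entropy is at most $\mathbb E[\Delta_M]$, because $\sum_me^{-\Delta_m}\le1$.

Finally, for $\gamma>0$,

$$\int_0^\infty\phi(t\gamma)\frac{dt}{t^2}=\Big(e-\frac12\Big)\gamma,\qquad\frac{\phi(t\gamma)}t\le e\gamma .$$

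The required inequality therefore holds with

$$B=(4e-2)\,\mathbb E[\Pi_M]+4e\int_0^\infty R_t\,dt .$$

We have $\operatorname{tr}B\le(4e-2)\mathbb E[D_M]+8e\,\mathbb E[\Delta_M]$, with $4e-2<9$ and $8e<22$. □

### 5.3. Proof of Proposition 4.3

Fix $\varepsilon>0$ and a finite set $\mathcal J'\subset\mathcal J$ containing $0$. Consider the vectors of $\mathbb R^{\mathcal J'}$ which dominate $(\mathbb E_j\|F-g_j\|^2-r_j)_{j\in\mathcal J'}$ for some $F$. They form a nonempty convex set, which is stable under addition of nonnegative vectors.

If this set did not contain $(\varepsilon,\dots,\varepsilon)$, separation would provide a probability $(p_j)$ on $\mathcal J'$ such that

$$\sum_jp_j\big(\mathbb E_j\|F-g_j\|^2-r_j\big)\ge\varepsilon$$

for all bounded $F$. By truncation, this would hold for all $F$, contrary to the assumption.

Hence the sets

$$\{F\in\mathbb L^2(\mathbb P_0;\mathcal T):\ \mathbb E_j\|F-g_j\|^2\le r_j+\varepsilon\},\qquad j\in\mathcal J,\ \varepsilon>0,$$

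have the finite intersection property. They are convex, and closed by Fatou's lemma, so they are weakly closed. Those with $j=0$ are bounded, and therefore weakly compact. The whole family thus has a common point. □
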